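# Cytometry inference from counts: how many thresholds does atomic deconvolution need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In atomic deconvolution one observes $n$ copies of $Z=U+AX$ and estimates $p=\mathbb P(A=0)$, the proportion of cells that do not express a marker. Costa, Gadat, Gonnord and Risser proposed an adaptive Fourier estimator of $p$ as an alternative to counting the cells above a threshold. We determine how far their result extends when only the counts between $k$ thresholds, fixed in advance, are recorded. The density of $X$ has Sobolev smoothness $s$. The noise is known and ordinary smooth of order $\nu>1$, with bounds on four derivatives of its characteristic function.

For a class of regular noises containing the Gamma and Laplace laws, we find the minimax rate for every fixed $k\ne\nu+1$. Uniformly consistent estimation is impossible if $k<\nu+1$, and the rate of the raw data is attained if and only if $k>s+\nu+3/2$. For these noises, order $\log n/\log\log n$ thresholds are necessary and sufficient for the adaptive bound of Costa et al., on any compact smoothness interval reaching above $1/2$. Finally, for each $\theta\in[0,1]$ we construct a noise that needs order $n^{\theta/(2s+2\nu)}$ thresholds. All these examples have the same Fourier modulus and the same raw-data rate, and $\theta=1$ is the worst case.

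## 1 Introduction

### 1.1 Motivation

A flow cytometry experiment compares the fluorescence of stained cells with that of an unstained control. It is usually summarized by the *percentage of positive cells*: a threshold is placed at a high quantile of the control, and the stained cells above it are counted. Histogram subtraction [O] is a refinement of this practice.

Costa, Gadat, Gonnord and Risser [CGGR] treat the experiment as a deconvolution problem. Their estimator uses the exact intensity of every cell, through the empirical characteristic function, and is minimax up to a logarithm. On their data it differs markedly from the threshold count.

Does their guarantee need the exact intensities, or would a few more thresholds do? We answer with matching upper and lower bounds. The lower bounds hold for every placement of the thresholds and every estimator.

### 1.2 Model

Let $Z_1,\dots,Z_n$ be independent copies of $Z=U+AX$, where $U,A,X$ are independent.

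- The baseline fluorescence $U$ has a **known** density $g$ and distribution function $G$.
- The variable $A$ takes values in $\{0,1\}$, and $p=\mathbb P(A=0)$ is **unknown**.
- The marker fluorescence $X$ has an **unknown** density $f$ on $\mathbb R$.

The distribution function of $Z$ is
$$Q=pG+(1-p)\,G*f. \tag{1}$$

A *design* is a set of thresholds $z_1<\dots<z_k$. It may depend on $n$, on $g$ and on the parameter class, but not on the $Z_l$. We observe only $\hat Q_n(z_1),\dots,\hat Q_n(z_k)$, where $\hat Q_n$ is the empirical distribution function. Equivalently, we observe the counts in the $k+1$ *bins* delimited by the thresholds.

### 1.3 Adaptation and quantization

The model was introduced in [EGS]. Put
$$\gamma(s):=\frac{2s+1}{2s+2\nu}.$$
From the raw data, the minimax squared risk for $p$ has order $n^{-\gamma(s)}$ when the characteristic function of $U$ has order $|t|^{-\nu}$ and its derivative is $O(|t|^{-\nu})$ [GES, Theorems 1 and 5]. Theorem 1 of [CGGR] gives the bound
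$$\mathbb E(\hat p-p)^2\le C_0\,(\log n)\,n^{-\gamma(s)} \tag{2}$$
without knowledge of $s$. Logarithmic losses in adaptive estimation of linear functionals go back to Lepskii [L] and Brown and Low [BL]. We use Lepskii's selection rule and their two-point argument.

Nonparametric estimation from quantized observations, including the cost of adaptation, has been studied under communication constraints [ACST, CW]. Those works estimate a whole function under a global loss, with general encoders that may differ from one observation or machine to another. Here all cells pass through the same thresholds.

The perturbations in our lower bounds start from the high-frequency constructions of [F, GES]. The new step is to modify them so that a given design cannot see them. For this we use interpolation by divided differences, a classical tool (see [dB]). The oscillating Fourier multipliers in our examples are also classical [Z, Chapter V].

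### 1.4 Main assumptions

Write $\Phi_u(t):=\int e^{\mathfrak itx}u(x)\,dx$, $\langle t\rangle:=(1+t^2)^{1/2}$ and
$$\|u\|_{H^s}^2:=\int|\Phi_u(t)|^2(1+|t|^{2s})\,dt .$$

- For $s,R>0$, the set $\mathbf H_s(R)$ consists of the densities $f$ with a finite second moment and $\|f\|_{H^s}\le R$.
- For $\nu>1$ and $\theta\in[0,1]$, the set $\mathbf H_{\nu,\theta}$ consists of the densities $g$ such that $\Phi_g$ is $C^4$ and, for some $c,C>0$ and all $t$,
$$|\Phi_g(t)|\ge c\langle t\rangle^{-\nu},\qquad \max_{0\le l\le4}|\Phi_g^{(l)}(t)|\le C\langle t\rangle^{-\nu},\qquad |\Phi_g'(t)|\le C\langle t\rangle^{-\nu-1+\theta}. \tag{3}$$

These noise classes increase with $\theta$, and all their members satisfy the assumptions of [CGGR] and [GES]. We call the members of $\mathbf H_{\nu,0}$ *regular*. They include the Gamma laws of shape $\nu$, used in the simulations of [CGGR], and the Laplace law, for which $\nu=2$. The derivatives of orders two to four are used only in lower bounds.

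The minimax risk with $k$ thresholds is
$$\mathcal R_{n,k}(s):=\inf_{z_1<\dots<z_k}\ \inf_{\hat p}\ \sup_{p\in[0,1],\,f\in\mathbf H_s(R)}\mathbb E(\hat p-p)^2,$$
where $\hat p$ is a function of the counts.

Throughout, $n$ is large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or on the positions of the thresholds. They depend on $k$ only in Theorem 1 and its proof.

### 1.5 Main results

**Theorem 1 (A fixed number of thresholds).** *Let $\nu>1$, $g\in\mathbf H_{\nu,0}$ and $s,R>0$, and fix $k\ge1$. Then*
$$\mathcal R_{n,k}(s)\asymp\begin{cases}1&\text{if }k<\nu+1,\\[2pt] n^{-(2k-2\nu-2)/(2k-3)}&\text{if }\nu+1<k<s+\nu+3/2,\\[2pt] n^{-\gamma(s)}(\log n)^{1-\gamma(s)}&\text{if }k=s+\nu+3/2,\\[2pt] n^{-\gamma(s)}&\text{if }k>s+\nu+3/2.\end{cases}$$
*If $k=\nu+1$, then $\mathcal R_{n,k}(s)\gtrsim(\log n)^{-2}$.*

For a regular noise, the least number of thresholds giving the raw-data rate is therefore $\lfloor s+\nu+3/2\rfloor+1$. The optimal estimator is the ratio of a finite difference of $\hat Q_n$ to the same finite difference of $G$.

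This conclusion does not extend to all the noises covered by [CGGR].

**Theorem 2 (Oscillating noises).** *Let $\nu>1$ and $s,R>0$.*

*(i) Let $\theta\in[0,1]$ and $g\in\mathbf H_{\nu,\theta}$. The raw-data minimax risk has order $n^{-\gamma(s)}$. Uniformly in $k>s+\nu+3/2$,*
$$\mathcal R_{n,k}(s)\lesssim n^{-\gamma(s)}\Big(1+\frac{n^{\theta/(2s+2\nu)}}{k}\Big). \tag{4}$$

*(ii) There are densities $g_\theta\in\mathbf H_{\nu,\theta}$, $0\le\theta\le1$, not depending on $s$ or $R$, with the following properties. The function $|\Phi_{g_\theta}|$ is the same for every $\theta$. For $g=g_\theta$, the two sides of (4) have the same order, uniformly in $k>s+\nu+3/2$.*

We now let $s$ be unknown in an interval $[s_-,s_+]$. Let $\Lambda_{n,k}$ be the infimum of the $\Lambda\ge1$ for which a single design with $k$ thresholds and a single estimator satisfy
$$\sup_{p\in[0,1],\,f\in\mathbf H_s(R)}\mathbb E(\hat p-p)^2\le(\Lambda/n)^{\gamma(s)}\qquad\text{for all }s\in[s_-,s_+]. \tag{5}$$
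Thus $\Lambda_{n,k}$ is the factor by which the effective sample size is reduced.

**Theorem 3 (Adaptation).** *Let $\nu>1$, $g\in\mathbf H_{\nu,0}$, $R>0$ and $0<s_-<s_+$, with $s_+>1/2$. There are $c,C>0$ such that, for large $n$ and all $k>s_++\nu+3/2$,*
$$c\,n^{c/k}\log n\le\Lambda_{n,k}\le C\,n^{C/k}\log n .$$
*For each fixed $C_0>0$, the least number of thresholds with which (2) can hold for all $s\in[s_-,s_+]$, $f\in\mathbf H_s(R)$ and $p\in[0,1]$ has order $\log n/\log\log n$.*

In particular, order $\log n$ thresholds are necessary and sufficient for the usual Lepskii rate $(\log n/n)^{\gamma(s)}$, which is smaller than (2).

We do not determine the exact rate at $k=\nu+1$ for a general regular noise, nor the best constant in the exponent of Theorem 3. The estimation of $f$ and the case of unknown $g$ are not considered.

Section 2 proves Theorems 1 and 2, and Section 3 proves Theorem 3. Section 4 returns to the examples of [CGGR]. The standard facts (A1)–(A4) used in the proofs are stated in the appendix.

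## 2 Non adaptive estimation of $p$

In this section $g\in\mathbf H_{\nu,\theta}$ and $\gamma=\gamma(s)$. We put
$$m:=s+\nu+\tfrac12,\qquad\text{so that}\qquad\gamma=\frac{2m-2\nu}{2m-1}.$$

### 2.1 A finite difference estimator

In (1), the function $G*f$ is smoother than $G$. A finite difference of high order nearly removes it, and we apply this difference where $G$ is rough.

Let $\Delta_hu(x):=u(x+h)-u(x)$. For an integer $r\ge1$ and $h\in(0,1]$, set $D_h:=\Delta_h^rG$. Then
$$\Phi_{D_h}(t)=h\,\psi(ht)\,\Phi_g(t),\qquad \psi(u):=\frac{(e^{-\mathfrak iu}-1)^r}{-\mathfrak iu},\qquad|\psi(u)|\lesssim|u|^{r-1}\wedge|u|^{-1}. \tag{6}$$

**Lemma 4.** *Fix $r\ge1$. For $h\in(0,1]$ and any integer $1\le N\le h^{-\theta}$, there are at most $N$ points $y_i$ such that the intervals $(y_i,y_i+rh]$ are disjoint and*
$$S:=\sum_iD_h(y_i)^2\gtrsim Nh^{2\nu+\theta}.$$

*Proof.* *Step 1: localization.* We show that, for some constant $a$,
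$$\int_{|x|\le ah^{1-\theta}}D_h^2\gtrsim h^{2\nu+1}. \tag{7}$$

Suppose first that $r\ge\nu+2$. Parseval's identity, restricted to $1\le ht\le2$, gives $\int D_h^2\gtrsim h^{2\nu+1}$. Since $|\psi'(u)|\lesssim|u|^{r-2}\wedge1$, differentiating (6) and using (3) gives
$$\int x^2D_h^2\lesssim h^4\int|\psi'(ht)|^2|t|^{-2\nu}dt+h^2\int|\psi(ht)|^2|t|^{-2\nu-2+2\theta}dt\lesssim h^{2\nu+3-2\theta}.$$
The integral of $D_h^2$ over $|x|>ah^{1-\theta}$ is thus at most $Ca^{-2}h^{2\nu+1}$. This proves (7) for large $a$.

For smaller $r$, take an integer $r'\ge\nu+2$. The function $\Delta_h^{r'}G=\Delta_h^{r'-r}D_h$ is a fixed linear combination of translates of $D_h$, with shifts at most $r'h\le r'h^{1-\theta}$. Hence (7) for $r'$ implies (7) for $r$, with a larger $a$.

*Step 2: choice of the points.* Average (7) over the offset $y\in[0,rh)$ of the lattice $y+rh\mathbb Z$. For some offset, the sum of $D_h^2$ over the lattice points in $[-ah^{1-\theta},ah^{1-\theta}]$ is at least $ch^{2\nu}$. There are at most $Ch^{-\theta}$ such points. Keep the $N$ with the largest values of $D_h^2$, or all of them if there are fewer. $\square$

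With these points, define
$$\hat p_h:=\frac1S\sum_iD_h(y_i)\,\Delta_h^r\hat Q_n(y_i). \tag{8}$$
This estimator uses at most $N(r+1)$ thresholds. For $N=1$ it equals $\Delta_h^r\hat Q_n(y_1)/\Delta_h^rG(y_1)$.

**Proposition 5.** *Let $f\in\mathbf H_s(R)$, and suppose that $N=1$ or $r\ge m+1/2$. Then*
$$(\mathbb E\hat p_h-p)^2\lesssim\frac{b_r(h)}{Nh^{2\nu+\theta}},\qquad \operatorname{Var}\hat p_h\lesssim\frac{h/n}{Nh^{2\nu+\theta}},$$
*where*
$$b_r(h):=\begin{cases}h^{2r}&\text{if }r<m,\\h^{2m}\log(e/h)&\text{if }r=m,\\h^{2m}&\text{if }r>m.\end{cases}$$

*Proof.* *Step 1: variance.* We have $\hat p_h=n^{-1}\sum_l\varphi(Z_l)$, where
$$\varphi(z)=\frac1S\sum_iD_h(y_i)\sum_{j=0}^r(-1)^{r-j}\binom rj\mathbf 1_{z\le y_i+jh}.$$
The inner sum is bounded by $2^r$ and vanishes outside $(y_i,y_i+rh]$. The density of $Z$ is bounded by $\|g\|_\infty$, which is finite because $\nu>1$. Therefore
$$\mathbb E\varphi(Z)^2\lesssim h/S,\qquad\|\varphi\|_\infty\lesssim S^{-1/2}. \tag{9}$$
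Lemma 4 gives the variance bound.

*Step 2: bias.* Let $W:=D_h*f$. By (1) and the Cauchy–Schwarz inequality, the squared bias is at most $S^{-1}\sum_iW(y_i)^2$.

If $N=1$, Fourier inversion, (6) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|W\|_\infty^2&\lesssim h^2\int|\psi(ht)|^2\langle t\rangle^{1-2m}dt\\&\lesssim h^{2r}\int_0^{1/h}\langle t\rangle^{2r-2m-1}dt+\int_{1/h}^\infty t^{-2m-1}dt\lesssim b_r(h).\end{aligned}$$

If $r\ge m+1/2$, then $(1+u^2)|\psi(u)|^2\lesssim|u|^{2s+2\nu}$. Sum the elementary inequality
$$W(y)^2\le\frac2h\int_y^{y+h}W^2+2h\int_y^{y+h}(W')^2$$
over the $y_i$. Parseval's identity yields
$$\sum_iW(y_i)^2\lesssim h\int(1+h^2t^2)|\psi(ht)|^2|\Phi_g|^2|\Phi_f|^2\,dt\lesssim h^{2m}.\qquad\square$$

### 2.2 Reduction of the lower bounds to interpolation

Let $\omega(x):=(1+x^2)^2$. Let $K$ be a real even Schwartz function with $\Phi_K=1$ on $[-1,1]$ and $\Phi_K=0$ outside $[-2,2]$, and put $K_h:=h^{-1}K(\cdot/h)$. Define
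$$F:=\omega\cdot(G-G*K)=\sum_{j\ge1}F_j,\qquad F_j:=\omega\cdot\big(G*(K_{2^{-j}}-K_{2^{1-j}})\big).$$
We have
$$\Phi_{F_j}(t)=(1-\partial_t^2)^2\left[\Phi_g(t)\,\frac{\Phi_K(2^{-j}t)-\Phi_K(2^{1-j}t)}{-\mathfrak it}\right]. \tag{10}$$
This function is supported in $2^{j-1}\le|t|\le2^{j+1}$. By (3), it is $O(2^{-j(\nu+1)})$. Hence, for each fixed $\sigma>0$ and integer $l\ge0$,
$$\|F_j\|_{H^\sigma}\lesssim2^{j(\sigma-\nu-1/2)},\qquad\|F_j^{(l)}\|_\infty\lesssim2^{j(l-\nu)}. \tag{11}$$

We also fix a density $f_*\asymp1/\omega$ with $\|f_*\|_{H^s}\le R/4$. A sufficiently wide dilation of the density proportional to $1/\omega$ has these properties. Since $g$ gives positive mass to a bounded interval, $g*f_*\gtrsim1/\omega$.

**Proposition 6.** *Consider any design. Suppose that real functions $B\in H^{m+1/2}$ and $V\in H^1$ satisfy $F(z_i)=B(z_i)+V(z_i)$ for all $i$. Then every estimator based on the counts satisfies*
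$$\sup_{p\in[0,1],\,f\in\mathbf H_s(R)}\mathbb E(\hat p-p)^2\gtrsim\Big(1+\|B\|_{H^{m+1/2}}^2+n\|V\|_{H^1}^2\Big)^{-1},$$
*with a constant independent of $k$, $B$ and $V$. If $F=B+V$ everywhere, the bound also holds for the raw data.*

The smooth part $B$ will be absorbed in $f$, and the small part $V$ will be hidden by sampling error.

*Proof.* Put $M:=1+\|B\|_{H^{m+1/2}}$.

*Step 1: deconvolving $B$.* Define a real function $u$ by
$$\Phi_u(t)=-\mathfrak it\,\Phi_{B/\omega}(t)/\Phi_g(t).$$
For $0\le l\le4$, (A3) gives $\|x^lB/\omega\|_{H^{m+1/2}}\lesssim M$, and (3) gives $|(t/\Phi_g)^{(l)}|\lesssim\langle t\rangle^{\nu+1}$. As $m+1/2=s+\nu+1$, Leibniz's rule shows that
$$\|u\|_{H^s}+\|\omega u\|_{H^s}\lesssim M.$$
In particular $u$ is integrable and $\int u=0$. Moreover $g*u=(B/\omega)'$, so that $G*u=B/\omega$. The function $w:=K+u$ therefore satisfies
$$\int w=1,\qquad\|w\|_{H^s}+\|\omega w\|_{H^s}\lesssim M,\qquad G-G*w=\frac{F-B}{\omega}. \tag{12}$$

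*Step 2: two admissible laws.* There is a function $\bar w\ge|w|$ with
$$\|\bar w\|_{H^s}+\int(1+x^2)\bar w\lesssim M.$$
If $s>1/2$, take $\bar w=CM/\omega$, using the embedding in (A3). If $s\le1/2$, take $\bar w=|w|$. Its Sobolev norm is controlled by (A3), and its weighted integral by the Cauchy–Schwarz inequality.

Let $\varepsilon:=c_0/(M+\sqrt n\,\|V\|_{H^1})$, and consider the following two laws for $AX$:
$$\mu_0:=\tfrac12\delta_0+\varepsilon\bar w+\Big(\tfrac12-\varepsilon\int\bar w\Big)f_*,\qquad\mu_1:=\mu_0+\varepsilon(\delta_0-w).$$
For small $c_0$ we have $\varepsilon\le\varepsilon\int\bar w\le1/4$. Both are then probability measures, with atoms $1/2$ and $1/2+\varepsilon$. Their normalized continuous parts have finite second moments and $H^s$ norms at most $R/2+Cc_0\le R$.

Let $q_0,q_1$ be the corresponding densities of $Z$. Note that $q_0\ge g*f_*/4\gtrsim1/\omega$.

*Step 3: divergence.* By (12), the difference of the two distribution functions of $Z$ equals $\varepsilon V/\omega$ at each threshold and at $\pm\infty$. Thus $\int_I(q_1-q_0)=\varepsilon\int_I(V/\omega)'$ for every bin $I$. The Cauchy–Schwarz inequality on each bin gives
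$$\sum_I\frac{\big(\int_I(q_1-q_0)\big)^2}{\int_Iq_0}\le\varepsilon^2\int\frac{((V/\omega)')^2}{q_0}\lesssim\varepsilon^2\|V\|_{H^1}^2\le\frac{c_0^2}n .$$
For small $c_0$, (A2) bounds the maximal risk from below by $\varepsilon^2/16$.

If $F=B+V$ everywhere, then $q_1-q_0=\varepsilon(V/\omega)'$, and the same computation bounds the divergence of the raw data. $\square$

From now on, lower bounds use a dyadic scale $h=2^{-J}$, and we write
$$F_{\le J}:=\sum_{j\le J}F_j,\qquad F_{>J}:=\sum_{j>J}F_j.$$
By (11),
$$\|F_{\le J}\|_{H^{m+1/2}}\lesssim h^{\nu-m},\qquad\|F_{>J}\|_{H^1}\lesssim h^{\nu-1/2}. \tag{13}$$
Take $B=F_{\le J}$, $V=F_{>J}$ and $h\asymp n^{-1/(2m-1)}$. This recovers the lower bound of [GES] for our class. The raw-data minimax risk is $\gtrsim n^{-\gamma}$, and so
$$\mathcal R_{n,k}(s)\gtrsim n^{-\gamma}\qquad\text{for every }k. \tag{14}$$

### 2.3 Proof of Theorem 1

Here $\theta=0$. Put $r:=k-1$.

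**Upper bounds.** The risk is always at most $1$. If $r>\nu$, Proposition 5 with $N=1$ gives
$$\mathcal R_{n,k}(s)\lesssim h^{-2\nu}\big(b_r(h)+h/n\big).$$
The stated rates follow from the choices
$$h=\begin{cases}n^{-1/(2r-1)}&\text{if }r<m,\\(n\log n)^{-1/(2m-1)}&\text{if }r=m,\\n^{-1/(2m-1)}&\text{if }r>m.\end{cases}$$
When $r>m$, the matching lower bound is (14).

**Lower bound for $r<m$.** Fix a design. We keep $V=F_{>J}$, but replace $T:=F_{\le J}$ by a smoother function with the same values at the thresholds. By (11),
$$\|T^{(l)}\|_\infty\lesssim M_l:=\sum_{j=1}^J2^{j(l-\nu)}\asymp\begin{cases}1&\text{if }l<\nu,\\J&\text{if }l=\nu,\\h^{\nu-l}&\text{if }l>\nu.\end{cases}$$

Split the thresholds into clusters by cutting at every gap longer than $2$. A cluster $x_0<\dots<x_a$ has $a\le r$ and diameter at most $2r$. The Newton interpolation polynomial of $T$ on this cluster is
$$\sum_{l=0}^aT[x_0,\dots,x_l]\prod_{i<l}(x-x_i),\qquad\text{where}\quad|T[x_0,\dots,x_l]|\le\frac{\|T^{(l)}\|_\infty}{l!}. \tag{15}$$
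Multiply it by a smooth cutoff that equals $1$ on $[x_0,x_a]$, vanishes outside $[x_0-1,x_a+1]$, and has derivatives bounded independently of the cluster. Let $B$ be the sum of these products over the clusters.

Then $B=T$ at every threshold and $\|B\|_{H^{m+1/2}}\lesssim M_r$. Proposition 6 and (13) give
$$\mathcal R_{n,k}(s)\gtrsim\big(M_r^2+nh^{2\nu-1}\big)^{-1}. \tag{16}$$

- If $r<\nu$, let $J\to\infty$. The bound is a positive constant.
- If $r=\nu$, take $h^{2\nu-1}\asymp1/n$. The bound has order $(\log n)^{-2}$.
- If $\nu<r<m$, take $h\asymp n^{-1/(2r-1)}$. The bound has order $n^{-(2r-2\nu)/(2r-1)}$.

**Lower bound for $r=m$.** We refine the interpolant to obtain
$$\|B\|_{H^{r+1/2}}^2\lesssim M_r^2/J. \tag{17}$$

Since $r-\nu>1/2$, we have $M_{r-1}\lesssim h^{1/2}M_r$. The terms of order $l<r$ in (15) therefore satisfy (17). A term of order $r$ occurs only when all the thresholds form one cluster, and we distinguish two cases.

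If $x_r-x_0\ge h^{1/4}$, the recursion for divided differences gives
$$|T[x_0,\dots,x_r]|\lesssim \frac{M_{r-1}}{x_r-x_0}\lesssim h^{1/4}M_r,$$
and (17) follows.

If $x_r-x_0<h^{1/4}$, put $L:=\lfloor J/4\rfloor$ and $\pi(x):=\prod_{i<r}(x-x_i)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For the term of order $r$ only, use the cutoff
$$\lambda(x):=\frac1L\sum_{l=1}^L\chi\big(2^l(x-x_0)\big).$$
It equals $1$ on the cluster, because $2^{-L}\ge h^{1/4}$.

We can write $\chi(2^l(x-x_0))\pi(x)=2^{-lr}\beta_l(2^l(x-x_0))$, where the $\beta_l$ are supported in $[-2,2]$ and have uniformly bounded derivatives of each order. Hence
$$L\,|\Phi_{\lambda\pi}(t)|\lesssim\sum_{l=1}^L2^{-l(r+1)}\langle2^{-l}t\rangle^{-r-2}\lesssim\langle t\rangle^{-r-1}\Big(1\wedge\frac{2^L}{|t|}\Big).$$
It follows that
$$\|\lambda\pi\|_{H^{r+1/2}}^2\lesssim \frac1{L^2}\int\langle t\rangle^{-1}\Big(1\wedge\frac{2^L}{|t|}\Big)^2dt\lesssim \frac1L.$$
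The coefficient of $\lambda\pi$ in $B$ is $O(M_r)$, so (17) holds again.

Finally, take $h\asymp(n\log n)^{-1/(2m-1)}$. Then $M_r^2/J\asymp nh^{2\nu-1}$, and Proposition 6 gives
$$\mathcal R_{n,k}(s)\gtrsim \frac{h^{1-2\nu}}n\asymp n^{-\gamma}(\log n)^{1-\gamma}.\qquad\square$$

### 2.4 Proof of Theorem 2

**Upper bound.** Let $h=n^{-1/(2m-1)}$ and $r=\lceil m+1/2\rceil$. If $k\ge r+1$, use (8) with
$$N=\lfloor k/(r+1)\rfloor\wedge\lfloor h^{-\theta}\rfloor\gtrsim k\wedge h^{-\theta}.$$
If $m+1<k\le r$, use $N=1$ and differences of order $k-1>m$. In both cases Proposition 5 bounds the risk by $Cn^{-\gamma}h^{-\theta}/N$, which proves (4).

Taking $k$ large bounds the raw-data risk by $Cn^{-\gamma}$. The matching lower bound was obtained in Section 2.2. This proves (i).

**Construction of the noises.** We spread the roughness of $G$ at scale $h$ over about $h^{-\theta}$ locations, so that a few thresholds see only a small part of it.

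**Lemma 7.** *There are densities $g_\theta\in\mathbf H_{\nu,\theta}$, $0\le\theta\le1$, with a common modulus $|\Phi_{g_\theta}|$, for which $\|F_j\|_\infty\lesssim2^{-j(\nu+\theta/2)}$.*

*Proof.* *Step 1: phases.* We define smooth odd functions $\phi_\theta$ vanishing on $[-1,1]$.

- Set $\phi_0:=0$.
- For $0<\theta<1$ and $t\ge0$, set $\phi_\theta(t):=\zeta(t)t^\theta$. Here $\zeta$ is a fixed smooth function that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$.
- For $\theta=1$, take the even continuous function that vanishes on $[0,2]$, equals $(-1)^j$ at $2^j$ for $j\ge2$, and is affine on each $[2^j,2^{j+1}]$. Let $\phi_1'$ be its convolution with a smooth even probability density supported in $[-1,1]$.

The derivatives of $\phi_\theta$ of orders one to six are bounded uniformly in $\theta$, and $|\phi_\theta'(t)|\lesssim\langle t\rangle^{\theta-1}$.

*Step 2: densities.* Let $u_\theta$ be the real function with Fourier transform $\langle t\rangle^{-\nu}e^{\mathfrak i\phi_\theta(t)}$. Six integrations by parts give $|u_\theta(x)|\le C\langle x\rangle^{-6}$, uniformly in $\theta$. Also $\int u_\theta=1$.

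Let $g_*$ be the convolution of the standard normal density with the density proportional to $(\sin(x/6)/x)^6$. Then $g_*\gtrsim\langle x\rangle^{-6}$, and $\Phi_{g_*}$ is nonnegative, $C^4$ and supported in $[-1,1]$. For a small $\eta>0$ independent of $\theta$,
$$g_\theta:=(1-\eta)g_*+\eta u_\theta$$
is a density. Since $\phi_\theta$ vanishes on the support of $\Phi_{g_*}$,
$$|\Phi_{g_\theta}(t)|=(1-\eta)\Phi_{g_*}(t)+\eta\langle t\rangle^{-\nu}.$$
The bounds (3) now follow from Step 1.

*Step 3: cancellation.* For $\theta=0$ the bound on $F_j$ is (11). Let $\theta>0$ and let $j$ be large.

By (10), $\Phi_{F_j}=a_je^{\mathfrak i\phi_\theta}$. Here $a_j$ is a linear combination of the derivatives, of orders zero to four, of
$$\langle t\rangle^{-\nu}\,\frac{\Phi_K(2^{-j}t)-\Phi_K(2^{1-j}t)}t,$$
with coefficients that are polynomials in $\phi_\theta',\dots,\phi_\theta^{(4)}$.

From the set $2^{j-1}\le|t|\le2^{j+1}$, remove the points for which $|t|$ is within distance $1$ of a power of $2$. They contribute $O(2^{-j(\nu+1)})$ to the inversion integral for $F_j(x)$. On each of the four remaining intervals,
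$$|\phi_\theta''|\gtrsim2^{j(\theta-2)},\qquad|\phi_\theta^{(l)}|\lesssim2^{-j}\quad(2\le l\le5).$$
On these intervals we thus have $|a_j|\lesssim2^{-j(\nu+1)}$ and $|a_j'|\lesssim2^{-j(\nu+2)}$. Apply (A4) with the phase $\phi_\theta(t)-tx$. Uniformly in $x$,
$$|F_j(x)|\lesssim2^{j(1-\theta/2)}\,2^{-j(\nu+1)}=2^{-j(\nu+\theta/2)}.\qquad\square$$

**Lower bound.** Take $g=g_\theta$ and $\alpha:=\nu+\theta/2$, so that $1/2<\alpha<m$. Fix a design with $k$ thresholds.

Let $\chi_j$ be the indicator of the $2^{-j}$-neighbourhood of the thresholds, convolved with a smooth probability density rescaled to have support in $[-2^{-j},2^{-j}]$. Then $\chi_j(z_i)=1$ for all $i$, the support of $\chi_j$ has measure at most $4k2^{-j}$, and $\|\chi_j^{(l)}\|_\infty\lesssim2^{jl}$ uniformly in the design.

By Lemma 7 and (A3), $\|F_j^{(l)}\|_\infty\lesssim2^{j(l-\alpha)}$. Leibniz's rule gives
$$\|\chi_jF_j\|_{H^\sigma}\lesssim\sqrt k\,2^{j(\sigma-\alpha-1/2)}$$
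for integers $\sigma\ge0$. Hölder's inequality in the Fourier domain extends this to every real $\sigma\ge0$.

Put $B:=\sum_{j\le J}\chi_jF_j$ and $V:=\sum_{j>J}\chi_jF_j$. Then $B+V=F$ at the thresholds, and
$$\|B\|_{H^{m+1/2}}^2\lesssim kh^{2\alpha-2m},\qquad\|V\|_{H^1}^2\lesssim kh^{2\alpha-1}.$$
With $h\asymp n^{-1/(2m-1)}$, Proposition 6 yields
$$\mathcal R_{n,k}(s)\gtrsim\frac{h^{2m-2\alpha}}k\asymp n^{-\gamma}\,\frac{n^{\theta/(2s+2\nu)}}k .$$
Together with (14), this proves (ii). $\square$

## 3 Adaptive estimation of $p$

The assumptions of Theorem 3 are in force throughout this section.

### 3.1 Analysis of the Lepskii rule

**Grid.** Let $k>s_++\nu+3/2$ and $r:=\lfloor s_++\nu+1/2\rfloor+1$, so that $r+1\le k$. Put
$$J:=\Big\lfloor\frac k{r+1}\Big\rfloor\wedge\lceil\log n\rceil,\qquad\rho:=n^{1/(2J)}\lesssim n^{(r+1)/k},\qquad h_j:=\rho^{-j}.$$
For $1\le j\le J$, let $\hat p_j$ be the estimator (8) with $N=1$ and step $h_j$. Together these estimators use at most $k$ thresholds.

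**Selection rule.** For a large constant $\beta$, let
$$\kappa_j:=\beta\sqrt{\frac{h_j^{1-2\nu}\log n}{n}},\qquad\hat\jmath:=\min\big\{j\ge1:\ |\hat p_j-\hat p_l|\le4\kappa_l\ \text{ for all }j<l\le J\big\}.$$
Let $\hat p$ be the projection of $\hat p_{\hat\jmath}$ on $[0,1]$.

**Proposition 8.** *Uniformly in $s\in[s_-,s_+]$, $f\in\mathbf H_s(R)$ and $p\in[0,1]$,*
$$\mathbb E(\hat p-p)^2\lesssim\rho^{2\nu-1}(\log n/n)^{\gamma(s)}.$$

*Proof.* *Step 1: concentration.* By (9), the summands of $\hat p_j$ have second moment $O(h_j^{1-2\nu})$ and are bounded by $Ch_j^{-\nu}$. Since $h_j\ge n^{-1/2}$, we have $h_j^{-\nu}\kappa_j\le h_j^{1-2\nu}$ for large $n$. If $\beta$ is large, (A1) shows that the event
$$\Omega:=\{|\hat p_j-\mathbb E\hat p_j|\le\kappa_j\text{ for all }j\}$$
has probability at least $1-2Jn^{-2}\ge1-1/n$.

*Step 2: comparison with the best step.* By Proposition 5, $|\mathbb E\hat p_j-p|\le C_1h_j^{s+1/2}$. The constant is uniform in $s$, because $r-s-\nu-1/2$ is bounded away from zero. This bias bound is at most $\kappa_j$ when
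$$h_j\le h^\star:=\Big(\frac{\beta^2\log n}{C_1^2n}\Big)^{1/(2s+2\nu)}.$$
For large $n$ we have $h_J\le h^\star<1$. The first index $j^\star$ with $h_{j^\star}\le h^\star$ therefore exists and satisfies $h_{j^\star}\ge h^\star/\rho$.

On $\Omega$ we have $|\hat p_l-p|\le2\kappa_l$ for all $l\ge j^\star$. As $\kappa_l$ increases with $l$, it follows that $\hat\jmath\le j^\star$, and then that $|\hat p_{\hat\jmath}-p|\le6\kappa_{j^\star}$. Hence
$$\mathbb E(\hat p-p)^2\le36\kappa_{j^\star}^2+1/n\lesssim\rho^{2\nu-1}(\log n/n)^{\gamma(s)}.\qquad\square$$

### 3.2 Lower bound

The bin probabilities have only $k$ degrees of freedom. Perturbations at $k+1$ different scales must therefore have linearly dependent effects on them.

**Proposition 9.** *For large $n$ and every $k\ge1$, we have $\Lambda_{n,k}\ge c\,n^{c/k}\log n$. The same bound holds if the bins are replaced by any fixed partition of $\mathbb R$ into $k+1$ Borel sets.*

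*Proof.* Shrinking the smoothness interval, we may assume $s_-\ge1/2$. Suppose that (5) holds. We may also assume $\Lambda\le\sqrt n$, since otherwise the claim holds with $c\le1/4$.

Choose $f_*$ as in Section 2.2, with $\|f_*\|_{H^s}\le R/4$ for all $s\in[s_-,s_+]$. Let $\mathbb P_0$ be the law of the counts for $(p,f)=(1/2,f_*)$, and let $q_0\gtrsim1/\omega$ be the corresponding density of $Z$. Define the seminorm
$$|v|_*^2:=\sum_I\frac{(\int_Iv)^2}{\int_Iq_0}\le\int\frac{v^2}{q_0}\lesssim\int\omega v^2,$$
where the sum runs over the bins of positive measure.

*Step 1: the scales.* Let $\bar s:=(s_-+s_+)/2$ and
$$h(s):=(a\Lambda/n)^{1/(2s+2\nu)},$$
where $a\ge1$ is a constant chosen in Step 3. Let $h_0>\dots>h_k$ be the geometric sequence from $h(\bar s)$ to $h(s_-)$. Its ratio $\tau:=h_j/h_{j+1}$ is at least $n^{c/k}$ for large $n$.

Put $v_j:=g-g*K_{h_j}$. The function $\Phi_{v_j}$ and its second derivative vanish for $|t|\le1/h_j$ and are $O(|t|^{-\nu})$ elsewhere. By Parseval's identity,
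$$|v_j|_*\lesssim h_j^{\nu-1/2}. \tag{18}$$

*Step 2: a nearly invisible perturbation.* We claim that there are an index $i$ and a function $w=\sum_{j\le i}e_jK_{h_j}$ such that
$$\sum_je_j=1,\qquad\sum_j|e_j|\le2,\qquad|g-g*w|_*\lesssim(h_i/\tau)^{\nu-1/2}. \tag{19}$$
If $\tau^{\nu-1/2}<8$, take $i=0$ and $w=K_{h_0}$, and use (18).

Suppose that $\tau^{\nu-1/2}\ge8$. The $k+1$ vectors $(\int_Iv_j)_I$ lie in the hyperplane of $\mathbb R^{k+1}$ where the coordinates sum to zero. So $|\sum_jd_jv_j|_*=0$ for some nonzero real vector $(d_j)$.

Choose $i$ maximizing $4^{-j}|d_j|$, and normalize so that $d_i=1$. Then $|d_j|\le4^{j-i}$ for all $j$. In particular $\sum_{j<i}|d_j|\le1/3$, and $d:=\sum_{j\le i}d_j\ge2/3$. The coefficients $e_j:=d_j/d$ satisfy the first two conditions in (19). By (18),
$$|g-g*w|_*=\frac1d\Big|\sum_{j>i}d_jv_j\Big|_*\lesssim h_i^{\nu-1/2}\sum_{l\ge1}\big(4\tau^{1/2-\nu}\big)^l\lesssim(h_i/\tau)^{\nu-1/2}.$$
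This proves the claim.

*Step 3: testing.* Let $s\in[s_-,\bar s]$ satisfy $h(s)=h_i$, and put $\varepsilon:=c_0h_i^{s+1/2}\le c_0h_i$. We have
$$\|w\|_{H^s}\lesssim h_i^{-s-1/2},\qquad|w|\lesssim\frac1{h_i\,\omega}.$$
For a small $c_0$ independent of $a$, the function $(f_*/2-\varepsilon w)/(1/2-\varepsilon)$ is therefore a density in $\mathbf H_s(R)$. Let $\mathbb P_1$ be the law of the counts for this density and $p=1/2+\varepsilon$.

Choose $a$ so that $c_0^2a^{\gamma(s_-)}\ge8$. Then $\varepsilon^2\ge8(\Lambda/n)^{\gamma(s)}$. For the event $\mathcal E:=\{|\hat p-1/2|\ge\varepsilon/2\}$, (5) and Markov's inequality give
$$\mathbb P_1(\mathcal E)\ge\tfrac12,\qquad\mathbb P_0(\mathcal E)\le(\Lambda/n)^{\gamma(s_+)-\gamma(s)}\le n^{-\delta},$$
where $\delta:=(\gamma(s_+)-\gamma(\bar s))/2>0$. By (A2) and (19),
$$\frac\delta2\log n-\log2\le\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le n\varepsilon^2|g-g*w|_*^2\lesssim nh_i^{2s+2\nu}\tau^{1-2\nu}=a\Lambda\,\tau^{1-2\nu}.$$
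Hence $\Lambda\gtrsim\tau^{2\nu-1}\log n$. Since $\tau\ge n^{c/k}$, the proposition follows. $\square$

### 3.3 Proof of Theorem 3

The function $\gamma$ is increasing. Proposition 8 therefore gives (5) with
$$\Lambda=(C\rho^{2\nu-1})^{1/\gamma(s_-)}\log n\lesssim n^{C/k}\log n.$$
Proposition 9 is the lower bound on $\Lambda_{n,k}$.

If (2) holds on the whole interval, then (5) holds with $\Lambda=(C_0\log n)^{1/\gamma(s_-)}$. By Proposition 9, $n^{c/k}$ is at most a fixed power of $\log n$. Thus $k\gtrsim\log n/\log\log n$.

Conversely, take $k=\lceil b\log n/\log\log n\rceil$. Proposition 8 bounds the risk by
$$C(\log n)^{C/b+\gamma(s_+)}\,n^{-\gamma(s)}.$$
Since $\gamma(s_+)<1$, this implies (2) for a large constant $b$ and all large $n$. $\square$

## 4 The examples of Costa et al.

### 4.1 Simulated data

For a Gamma noise of integer shape $\nu\ge2$, the case $k=\nu+1$ can be settled. The weak derivatives of $g$ up to order $\nu-1$ are bounded and decay exponentially. Moreover $\omega(x)\le4\,\omega(x-y)\,\omega(y)$ and $\int\omega|K_h|\lesssim1$.

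It follows that the function $T=\omega\cdot(G*(K_h-K))$ of Section 2.3 has derivatives up to order $\nu$ bounded uniformly in $h$. Thus (16) holds with $1$ in place of $M_r$, and $\mathcal R_{n,\nu+1}(s)\asymp1$.

The first simulation of [CGGR] uses Gamma noise with $\nu=2$. Its roughest signal has shape $4$ and belongs to $H^s$ exactly when $s<7/2$. For this noise and $5/2<s<7/2$, the minimax rates are as follows.

| Thresholds $k$ | $1,2,3$ | $4$ | $5$ | $6$ | $7$ or more |
|---|---|---|---|---|---|
| Order of $\mathcal R_{n,k}(s)$ | $1$ | $n^{-2/5}$ | $n^{-4/7}$ | $n^{-2/3}$ | $n^{-(2s+1)/(2s+4)}$ |

### 4.2 Real data

One threshold cannot determine $p$, but it does bound it, because (1) gives $p\le Q(z)/G(z)$.

In [CGGR, Section 4.2], 85% of the stained cells lie above the 95th percentile of the control. If the model and the calibration are taken at face value, this forces $p\le0.15/0.95\approx0.16$, up to sampling error. The Fourier estimate reported there is $0.31$. A single count is thus already a useful check on a deconvolution estimate.

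## A Technical results

**(A1) Bernstein's inequality** [BLM, Chapter 2]. If $\xi_1,\dots,\xi_n$ are i.i.d. with $|\xi_1|\le b$ and $\mathbb E\xi_1^2\le v$, then their mean $\bar\xi$ satisfies
$$\mathbb P(|\bar\xi-\mathbb E\xi_1|\ge x)\le2\exp\Big(-\frac{nx^2}{2v+2bx/3}\Big).$$

**(A2) Two-point inequalities** [T, Chapter 2].

- The Kullback–Leibler divergence between the laws of any statistic of two i.i.d. samples of size $n$ is at most $n$ times the $\chi^2$ divergence of one observation.
- If $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1/2$ and the parameter values differ by $\varepsilon$, every estimator has squared risk at least $\varepsilon^2/16$ under one of the two laws.
- For every event $\mathcal E$, $\ \mathrm{KL}(\mathbb P_1,\mathbb P_0)\ge\mathbb P_1(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$.

**(A3) Sobolev and band-limited functions.**

- Multiplication by a smooth function that is bounded together with all its derivatives is a bounded operator on each $H^\sigma$.
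- For $s>1/2$, $\|u\|_\infty\lesssim\|u\|_{H^s}$.
- For $0<s<1$, $\||u|\|_{H^s}\le\|u\|_{H^s}$. Indeed, $\int|t|^{2s}|\Phi_u|^2$ is a constant multiple of $\iint|u(x)-u(y)|^2|x-y|^{-1-2s}dx\,dy$.
- If $\Phi_u$ is supported in $[-\lambda,\lambda]$, then $\|u^{(l)}\|_\infty\le\lambda^l\|u\|_\infty$.

**(A4) Van der Corput's lemma** [S, Chapter VIII, §1.2]. Let $\phi$ be real and smooth, with $|\phi''|\ge\lambda>0$ on a compact interval $I$, and let $a$ be $C^1$ on $I$. Then, with an absolute constant $C$,
$$\Big|\int_Ia\,e^{\mathfrak i\phi}\Big|\le C\lambda^{-1/2}\Big(\sup_I|a|+\int_I|a'|\Big).$$
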